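\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BC}{BC}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Link}{Link}

\title{\LARGE \bf
The Round Complexity of Differentially Private\\ Distributed Nonconvex Learning in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

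\begin{document}
\maketitle

\begin{abstract}
We study how many communication rounds local computation can save when a network solves a nonconvex learning problem under differential privacy. For $N$ agents with $m$ records each and a model of dimension $n$, we show that the largest possible saving over gradient descent is a factor $(Nm)^{\Theta(1/n)}$, up to logarithms. The saving is attained by an algorithm that releases a private map of the gradient around the current model and then trains on that map. The lower bound applies to all private protocols, with unlimited computation and message length, and to any polynomial privacy budget. Hence, on rings, grids and stars, gradient descent is nearly round-optimal as soon as the dimension is logarithmic in the number of records. The proof uses a new multiscale hard function that reuses its coordinates. The same function shows, independently of privacy, that finding an $\alpha$-stationary point in fixed dimension $n$ takes $\alpha^{-2+\mathcal{O}(1/n)}$ queries, even with randomization and function values.
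\end{abstract}

\section{Introduction}
In distributed learning, agents that hold separate datasets train a common model by exchanging messages with their neighbors. A round of messages usually takes much longer than a gradient evaluation. Many methods therefore rely on \emph{local training}, in which each agent computes for a long time between two rounds.

The messages may also leak the data, and differential privacy (DP)~\cite{dwork} is the standard protection. Ren \emph{et al.}~\cite{ren} recently combined the two ingredients in LT-ADMM-DP, which takes several clipped and noisy gradient steps per round. They proved convergence to a neighborhood of stationarity for nonconvex costs. Their work raises a basic question: how many rounds can local computation save under privacy, if it may take any form at all?

Published lower bounds leave this question open for two reasons. The round lower bounds of \cite{arjevani,sunhong,ludesa} restrict how agents compute and what they send. They also rely on chain functions, as in \cite{carmon}, that spend a new coordinate on every step, so the dimension must grow with the number of steps. Gao \emph{et al.}~\cite{gao} point out both obstacles for private convex learning and single out the second as the hard one. Lower bounds that do use privacy concern other resources or problems: bits~\cite{salgia} and gradient evaluations~\cite{menart} in convex learning, non-interactive learning~\cite{dagan}, and pointer chasing in the local model~\cite{joseph}.

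The second obstacle is present even for a single agent without privacy. Gradient descent finds an $\alpha$-stationary point in $\mathcal{O}(\alpha^{-2})$ steps, which is optimal when the dimension is polynomial in $1/\alpha$ \cite{carmon}. Low dimensions are studied in \cite{vavasis,bubeck,chewi,hollender,zhou}. For algorithms that see function values, the best lower bound in fixed dimension known to us is of order $\alpha^{-1}$ \cite{hollender}. Whether the high-dimensional behavior sets in above some dimension is listed as open in \cite{xia}.

This paper removes both obstacles. Its contributions are the following.
\begin{itemize}
\item We design a private algorithm that needs $(Nm)^{\Omega(1/n)}$ times fewer rounds than gradient descent. Here $N$ is the number of agents, $m$ the number of records per agent, and $n$ the dimension. The algorithm reaches the best known private accuracy for this setting \cite{arora,lowy}, up to logarithms, and has no error floor caused by heterogeneity.

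\item We prove that no private protocol saves more than a factor $(Nm)^{\mathcal{O}(1/n)}$ times a polylogarithm, on graphs such as rings, grids and stars. Computation and messages are unrestricted. This is our main result.

\item We show that the query complexity of stationary points in fixed dimension $n$ is at least $\alpha^{-2+\mathcal{O}(1/n)}$. In logarithmic dimension, even polynomially many parallel queries do not improve on gradient descent by more than a polylogarithmic factor.
\end{itemize}

Section~II sets up the problem, and Section~III describes the algorithm. Its convergence and privacy are analyzed in Sections~IV and~V. Section~VI states the lower bound and its consequences, and Section~VII concludes. The longer proofs are in the Appendix.

\section{Problem Formulation and Preliminaries}

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean and operator norms, $\TV$ for total variation distance, and $\log$ for the natural logarithm. We write $[l]=\{1,\dots,l\}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

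\subsection{Problem formulation}
Each agent $i$ of a network $\mathcal{G}$ holds $m$ records. We identify a record with its loss $f_{i,h}:\R^n\to\R$ and set
\[
f_i(x)=\frac1m\sum_{h=1}^m f_{i,h}(x),\qquad F(x)=\frac1N\sum_{i=1}^N f_i(x).
\]

\begin{assumption}\label{as:loss}
Every loss is $L$-smooth and $G$-Lipschitz and satisfies $f_{i,h}(0)-\inf f_{i,h}\le\Delta$. The parameters satisfy $G\ge\sqrt{L\Delta}$.
\end{assumption}

\begin{assumption}\label{as:graph}
The graph $\mathcal{G}$ has $N\ge2$ nodes, is undirected, and has finite diameter $\bar D$.
\end{assumption}

For example, $L$-smooth losses with values in $[0,\Delta]$ satisfy Assumption~\ref{as:loss} with $G=\sqrt{2L\Delta}$. Let $D\ge1$ be the largest distance between two disjoint sets of $\lceil N/4\rceil$ agents. On rings, paths, planar grids, stars and complete graphs, $D$ and $\bar D$ have the same order.

For a target accuracy $0<\alpha\le\sqrt{L\Delta}$ we put
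\[
T=L\Delta/\alpha^2 .
\]
Gradient descent takes $\mathcal{O}(T)$ steps, and therefore $\mathcal{O}(\bar DT)$ rounds.

\begin{definition}
In each round of a \emph{$K$-round protocol}, every agent sends a finite binary string to each neighbor. The string is any function of the agent's records, its private random coins, and the messages it received in earlier rounds. The \emph{transcript} is the list of all messages, and the output $\hat x$ is a function of the transcript. The protocol is \emph{$\alpha$-accurate} if $\Pr[\|\nabla F(\hat x)\|\le\alpha]\ge2/3$ for all data satisfying Assumption~\ref{as:loss}.
\end{definition}

Agents know their own losses completely, so any amount of local training is free. Without privacy they could simply flood fine descriptions of their losses, and $\bar D$ rounds would suffice.

\subsection{Differential privacy}
Two inputs satisfying Assumption~\ref{as:loss} are \emph{adjacent} if one is obtained from the other by replacing one record of one agent.

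\begin{definition}
A protocol is $(\epsilon,\delta)$-DP if its transcripts $\pi,\pi'$ on adjacent inputs satisfy $\Pr[\pi\in S]\le e^\epsilon\Pr[\pi'\in S]+\delta$ for every set $S$.
\end{definition}

\begin{lemma}[\cite{mironov}, Propositions 1, 3 and 7]\label{lem:gauss}
Suppose that adaptively chosen queries with $\ell_2$-sensitivities at most $s_t$ are answered with independent noises $\mathcal{N}(0,\sigma_t^2\mathbf{I})$, where $\sum_t s_t^2/(2\sigma_t^2)\le\varrho$. Then the answers are $(\lambda,\lambda\varrho)$-R\'enyi DP for every $\lambda>1$. Consequently they are $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\end{lemma}

\section{Algorithm Design}
An agent that trains on its own cost drifts away from the descent path of $F$. To avoid this, the agents first build a private map of $\nabla F$ on a ball around the current model. They then take $\tau$ steps on the map without communicating.

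Let $T_0=\lceil 11T\rceil$, fix $\tau\in[T_0]$, and set
\begin{gather*}
\gamma=\frac{\alpha}{4L},\quad K_0=\Big\lceil\frac{T_0}{\tau}\Big\rceil,\quad P=\Big\lceil\frac{G}{\tau\alpha}\Big\rceil,\\
\Lambda=2000\,n\log(10T_0),\quad \sigma^2=N\alpha^2/\Lambda .
\end{gather*}
Let $\mathcal{Z}$ be a $(\gamma/2)$-net of the ball of radius $(\tau-1)\gamma$ around the origin. By the usual volume bound we can take $|\mathcal{Z}|\le(4\tau-3)^n$. In epoch $k$, agent $i$ releases
\begin{subequations}\label{eq:release}
\begin{align}
a_{i,k}&=\begin{cases}\nabla f_i(x_k)+e, & P\mid k,\\
\nabla f_i(x_k)-\nabla f_i(x_{k-1})+e/\sqrt P, & P\nmid k,\end{cases}\label{eq:a}\\
b_{i,k}(z)&=\nabla f_i(x_k+z)-\nabla f_i(x_k)+e,\quad z\in\mathcal{Z},\label{eq:b}
\end{align}
\end{subequations}
where each $e$ is a fresh $\mathcal{N}(0,\sigma^2\mathbf{I})$ vector. Bars denote averages over the agents. Put $\hat a_k=\bar a_k$ if $P\mid k$, and $\hat a_k=\hat a_{k-1}+\bar a_k$ otherwise. The map is
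\begin{equation}\label{eq:map}
\hat g_k(z)=\hat a_k+\bar b_k(z),\qquad z\in\mathcal{Z}.
\end{equation}
The recursion \eqref{eq:a} is the private SPIDER estimator of \cite{fang,arora,lowy}. The additional releases \eqref{eq:b} make local training possible. All releases are rounded to a sufficiently fine finite precision. The method is summarized in Algorithm~\ref{alg:map}.

\begin{algorithm}[!ht]
\caption{Local training on a private gradient map}
\label{alg:map}
\begin{algorithmic}[1]
\Require $x_0=0$ and the number of local steps $\tau$.
\For{$k=0,\dots,K_0-1$, every agent}
\State Compute \eqref{eq:release} and flood it for $\bar D$ rounds
\State Form the map \eqref{eq:map} and set $y=x_k$
\For{$t=1,\dots,\tau$}
\State Let $\hat g=\hat g_k(z)$, with $z\in\mathcal{Z}$ closest to $y-x_k$
\State If $\|\hat g\|\le3\alpha/4$, output $y$ and stop
\State Set $y\leftarrow y-\gamma\hat g/\|\hat g\|$
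\EndFor
\State Set $x_{k+1}=y$
\EndFor
\State Output $x_{K_0}$
\end{algorithmic}
\end{algorithm}

All agents break ties in the same way, so they hold the same model at all times.

\section{Convergence Analysis}
The following guarantee is proved in Appendix~\ref{app:conv}.

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{as:loss} and~\ref{as:graph}, Algorithm~\ref{alg:map} is $\alpha$-accurate and uses at most $\bar D\lceil T_0/\tau\rceil$ rounds.
\end{theorem}

\begin{remark}
The number of rounds falls linearly in $\tau$, however different the local costs are. The price is that each agent releases up to $(4\tau-3)^n+1$ vectors per epoch. The algorithm thus saves rounds and not bits, and the privacy budget limits $\tau$.
\end{remark}

\section{Privacy Analysis}
For $0<\epsilon\le\log(1/\delta)$, define the effective budget
\[
\mathcal{I}=\frac{Nm^2\epsilon^2}{16\Lambda\log(1/\delta)}.
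\]

\begin{theorem}\label{thm:priv}
Suppose that
\begin{equation}\label{eq:feasible}
\mathcal{I}\ge 2G^2/\alpha^2+5T_0G/\alpha ,
\end{equation}
and let $\tau$ be the largest integer in $[T_0]$ with $T_0(4\tau-3)^{n+1}\le\mathcal{I}$. Then Algorithm~\ref{alg:map} is $(\epsilon,\delta)$-DP, and its number of rounds is at most
\begin{equation}\label{eq:upper}
\bar D\big(1+60\,T\,\mathcal{I}^{-1/(3n+3)}\big).
\end{equation}
\end{theorem}

\begin{proof}
We first bound the privacy loss and then count the rounds. The choice $\tau=1$ is admissible by \eqref{eq:feasible}, so $\tau$ exists.

\textit{Step (i)}: Replace one record of agent $i$. The transcript is a post-processing of that agent's releases. The first query in \eqref{eq:a} has sensitivity at most $2G/m$. Every other query compares two points at distance at most $\tau\gamma$, so its sensitivity is at most $2L\tau\gamma/m=\tau\alpha/(2m)$. The sum in Lemma~\ref{lem:gauss} is therefore at most
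\begin{align*}
&\frac{1}{2\sigma^2m^2}\Big(4G^2\Big\lceil\frac{K_0}{P}\Big\rceil+K_0(P+|\mathcal{Z}|)\frac{\tau^2\alpha^2}{4}\Big)\\
&\le\frac{\Lambda}{Nm^2}\Big(\frac{2G^2}{\alpha^2}+\frac{5T_0G}{\alpha}+T_0(4\tau-3)^{n+1}\Big),
\end{align*}
where we used $K_0\tau\le2T_0$. This is at most $\epsilon^2/(8\log(1/\delta))$, and Lemma~\ref{lem:gauss} gives $(\epsilon,\delta)$-DP.

\textit{Step (ii)}: If $\tau=T_0$, there is one epoch. Otherwise maximality gives $5\tau\ge(\mathcal{I}/T_0)^{1/(n+1)}$. Since $G/\alpha\ge\sqrt T$ and $T_0\le12T$, condition \eqref{eq:feasible} implies $\mathcal{I}\ge T_0^{3/2}$, that is, $\mathcal{I}/T_0\ge\mathcal{I}^{1/3}$. Theorem~\ref{thm:conv} now gives \eqref{eq:upper}.
\end{proof}

For constant $L,G,\Delta$, condition \eqref{eq:feasible} allows $\alpha$ of order $(\sqrt n/(m\epsilon\sqrt N))^{2/3}$, up to logarithms. This is the accuracy of \cite{lowy}, so the saving in rounds costs at most logarithmic factors in accuracy.

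\section{Communication Lower Bound}
We now show that a saving of the form \eqref{eq:upper} is the most that any protocol can achieve. The proof occupies Appendices~\ref{app:land}--\ref{app:main}.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let Assumptions~\ref{as:loss} and~\ref{as:graph} hold, let $m,n\ge1$ and $\epsilon>0$, and put
\[
R=\lceil\max\{3,\,Nm,\,\epsilon,\,T\}\rceil .
\]
If $\delta\le R^{-10}$, then every $\alpha$-accurate $(\epsilon,\delta)$-DP protocol has
\begin{equation}\label{eq:lower}
K\ \ge\ D\Big(\frac{c\,T}{R^{C/n}\log^C R}-3\Big)
\end{equation}
rounds.
\end{theorem}

\begin{remark}
Once $n\ge\log R$, the bound is $DT$ up to logarithms. It applies to every private tuning of LT-ADMM-DP~\cite{ren}, with any number of local steps, and also to methods that solve local subproblems exactly. Weak privacy does not help, since $\epsilon$ enters only through $R$. If $\|\nabla f_i-\nabla F\|\le\sigma_f$ is assumed, as in \cite{ren}, then \eqref{eq:lower} holds with $T=\min\{L\Delta,\sigma_f^2/4\}/\alpha^2$. To see this, apply the theorem to the smaller class with gap $\Delta'=\min\{\Delta,\sigma_f^2/(4L)\}$ and Lipschitz constant $\sqrt{L\Delta'}$.
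\end{remark}

\begin{corollary}\label{cor:tight}
Let $\epsilon=1$ and $\delta=(Nm)^{-20}$, and suppose that \eqref{eq:feasible} holds. For every dimension $n$, the least number $K^\star$ of rounds of an $\alpha$-accurate $(\epsilon,\delta)$-DP protocol satisfies
\begin{align*}
K^\star&\ge D\big(c\,T(Nm)^{-C/n}\log^{-C}(Nm)-3\big),\\
K^\star&\le C\bar D\big(1+T(Nm)^{-1/(12n)}\big).
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{eq:feasible}, $T\le\mathcal{I}^{2/3}\le(Nm)^{4/3}$. Hence $R\le(Nm)^2$, and Theorem~\ref{thm:lower} gives the first bound. If $n\le\log(Nm)$, then $\mathcal{I}\ge c\,Nm/\log^3(Nm)\ge c\sqrt{Nm}$, and the second bound follows from \eqref{eq:upper}. If $n>\log(Nm)$, it follows from \eqref{eq:upper} because $\mathcal{I}\ge1$ and $(Nm)^{1/n}\le e$.
\end{proof}

The hard function also gives a result for classical oracle algorithms, proved in Appendix~\ref{app:oracle}.

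\begin{corollary}\label{cor:oracle}
Consider a randomized algorithm that makes at most $Q$ queries, in $K$ adaptive batches, to the value and gradient of a function on $\R^n$ satisfying Assumption~\ref{as:loss}. Suppose that for every such function it finds a point with gradient norm at most $\alpha$ with probability at least $2/3$. Then, with $R=\lceil\max\{3,Q,T\}\rceil$,
\[
K\ge c\,T R^{-C/n}\log^{-C}R-1 .
\]
In particular, $Q\ge c\,T^{1-C/n}\log^{-C}T-1$ for $T\ge3$.
\end{corollary}

\begin{remark}[Idea of the proof]
The descent path of the hard function visits a sequence of secret locations, which we call keys. In low dimension old keys must be forgotten, so the well around the current key has to hold all the descent made so far. A smooth well of depth $T$ has width $\sqrt T$. Hence such a key can change only about $\sqrt T$ times. We therefore replace each pointer from one key to the next by a whole chain of shallower keys, and iterate. The shallow chains reuse the same coordinates, and $\mathcal{O}(\log n)$ levels suffice. We then split the function between two distant groups of agents, using masks that cancel in $F$. Privacy prevents the groups from locating a key among the masks, so they must discover the keys one exchange at a time.

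Hidden tubes go back to \cite{hirsch,vavasis,hubacek}. The reuse of memory is reminiscent of Bennett's checkpoints~\cite{bennett}, and nested chains appear in \cite{xia} for a different, high-dimensional purpose. The protocol argument combines pointer chasing~\cite{nisan,joseph}, the cut-and-paste inequality of \cite{baryossef}, and a correlation bound of the kind used for private selection~\cite{steinke}.
\end{remark}

\section{Concluding Remarks}
We showed that, under differential privacy, local computation reduces the number of rounds in nonconvex learning by a factor $(Nm)^{\Theta(1/n)}$, up to logarithms and until a constant number of network traversals remains. The saving is polynomial in fixed dimension and at most polylogarithmic in logarithmic dimension. Larger gains from local training must therefore rely on structure beyond smoothness.

Several gaps remain. The constants in the two exponents do not match, and the one in the lower bound is large. The graph factors match only when $D$ and $\bar D$ are comparable, and the lower bound needs an inverse-polynomial $\delta$. Finally, Corollary~\ref{cor:oracle} shows that the query exponent tends to that of gradient descent as $n$ grows, but it does not decide whether that exponent is reached in a finite dimension.

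\appendix
\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Draw all noises in advance. The gradients in \eqref{eq:release} telescope, so $\hat g_k(z)-\nabla F(x_k+z)$ is a fixed sum of noises. It is an isotropic Gaussian vector with variance at most $3\alpha^2/\Lambda$ per coordinate.

A standard Gaussian vector has norm larger than $\sqrt n+\sqrt{2t}$ with probability at most $e^{-t}$. Take $t=\log(10K_0|\mathcal{Z}|)\le2n\log(10T_0)$. With probability at least $9/10$, all errors are then at most $\alpha\sqrt{27/2000}<\alpha/8$. The slack absorbs the rounding.

Each tested point $y$ is within $(\tau-1)\gamma$ of $x_k$. On the above event we thus have $\|\hat g-\nabla F(y)\|\le\alpha/8+L\gamma/2=\alpha/4$. If the algorithm stops at $y$, then $\|\nabla F(y)\|\le\alpha$. Otherwise the step decreases $F$ by at least
\[
\gamma\big(\|\hat g\|-\alpha/4\big)-L\gamma^2/2\ge\frac{3\alpha^2}{32L}.
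\]
Since $T_0$ such steps would decrease $F$ by more than $\Delta$, the algorithm stops within $K_0$ epochs. \hfill$\blacksquare$

\subsection{The hard function}\label{app:land}
\textit{Scales.} Fix integers $d\ge1$ and $M\ge2$, and let $X_0=1764^9M^{32/d}$. Fix $\bar E$ with $X_0^{4/3}\le\bar E\le M$. Choose $J\ge1$ and $X\in[X_0,X_0^{4/3})$ such that $X^{(4/3)^J}=\bar E$, and set
\begin{gather*}
E_j=X^{(4/3)^j},\qquad b_j=\lceil d(3/4)^j\rceil,\qquad r_j=\sqrt{E_j},\\
\rho_j=14\,r_jM^{1/b_j},\qquad q_j=\lfloor E_j/(200E_{j-1})\rfloor\ge1 .
\end{gather*}
From $\bar E\le M$ we get $(4/3)^J\le d/32$. In particular, $J\le d$ and $400^J\le d^{21}$. For $j\ge1$ we have $r_{j+1}=E_{j-1}^{8/9}$ and $1764M^{2/b_{j+1}}\le E_{j-1}^{1/9}$, and therefore
\begin{equation}\label{eq:scales}
r_j\le 9\rho_j^2/r_j\le9\rho_{j+1}^2/r_{j+1}\le E_{j-1}.
\end{equation}

Level $j\in[J]$ owns a scalar \emph{clock} $t_j$ and two \emph{registers} in $\R^{b_j}$. The total dimension is at most $6d+3J\le9d$. By a volume argument, the ball of radius $\rho_j/2$ in $\R^{b_j}$ contains $M$ points at mutual distance at least $7r_j$. We call them the \emph{addresses} of level $j$. A \emph{key} is one of these addresses.

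\textit{Building blocks.} Let $\phi(s)=6s^5-15s^4+10s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^2$ and satisfies $0\le\phi'\le2$. Moreover, $\phi'\ge1$ wherever $\phi\in[1/4,3/4]$. For a register $u$ with key $p$, and with $r,\rho$ those of its level, define
\begin{align*}
g(u;p)&=\phi(2-\|u-p\|/r) &&\text{(well)},\\
\chi(u;p)&=\phi(3-\|u-p\|/r) &&\text{(gate)},\\
v(u;p)&=\phi\Big(2-\frac{\|u\|}{\rho}\Big)\frac{9\rho^2-\|u-p\|^2}{r} &&\text{(pull)},\\
\Omega(u)&=3\textstyle\int_0^{\|u\|}\phi(2s/\rho-1)\,ds .
\end{align*}
Note that $0\le v\le9\rho^2/r$, and that $\chi=1$ wherever $g>0$.

For $u\ne p$, let $\partial_p$ be the derivative in $u$ along $(u-p)/\|u-p\|$. Since $\langle u,u-p\rangle\ge0$ when $\|u\|\ge\rho/2$, we have
\begin{equation}\label{eq:align}
\partial_pg\le0,\quad\partial_p\chi\le0,\quad\partial_pv\le0,\quad\partial_p\Omega\ge0 .
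\end{equation}
If $\|u\|\le\rho$, then $-\partial_pv=2\|u-p\|/r$. If $\|u\|\ge\rho$, then $\partial_p\Omega\ge3(\|u\|-\|p\|)/(\|u\|+\|p\|)\ge1$. Hence
\begin{equation}\label{eq:pull}
\partial_p(\Omega-v)\ge1\quad\text{whenever }\|u-p\|\ge r .
\end{equation}
The \emph{link} from $(u,p)$ to $(u',p')$ is the function
\[
\Link(u,p;u',p')=-\chi(u;p)\,v(u';p').
\]
When $u$ is near $p$, the link pulls $u'$ to $p'$.

\textit{Relays.} A relay has the effect of one link but contains many keys. Let $y,y'$ be the two registers of level $j+1$, in either order, with keys $p,p'$. A relay of level $0$ from $(y,p)$ to $(y',p')$ is $\Link(y,p;y',p')$.

For $j\ge1$, write $q=q_j$, $E=E_{j-1}$ and $s=t_j/r_j$. Take fresh keys $p_0,\dots,p_q$ of level $j$. Let $u_k$ denote the first register of level $j$ for even $k$, and the second for odd $k$. Define the time windows
\begin{align*}
\lambda_k(s)&=\phi(s-3k+1)-\phi(s-3k-1), &&0\le k\le q+1,\\
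\mu_k(s)&=\phi(s-3k)-\phi(s-3k-3), &&0\le k\le q .
\end{align*}
In $\lambda_0$ and $\mu_0$ the first term is replaced by $1$. In $\lambda_{q+1}$ and $\mu_q$ the second term is replaced by $0$. Thus at most one $\lambda_k$ is nonzero at a time, and $\sum_k\mu_k=1$. Let
\begin{align*}
A(s)&=10E+20E\textstyle\int_{-\infty}^s\big(\phi(s')-\phi(s'-3q-3)\big)\,ds',\\
B(s)&=10E\textstyle\int_0^s\big(2\phi(s')-1\big)\,ds' .
\end{align*}
The relay of level $j$ from $(y,p)$ to $(y',p')$ is
\begin{equation}\label{eq:relay}
W=-A(s)\sum_{k=0}^q\mu_k(s)g(u_k;p_k)+\sum_{k=0}^{q+1}\lambda_k(s)W_k ,
\end{equation}
where
\begin{align*}
W_0&=\Link(y,p;u_0,p_0),\\
W_k&=V_k+\Link(u_k,p_k;u_{k-1},p_{k-1}),\quad k\in[q],\\
W_{q+1}&=\Link(u_q,p_q;y',p').
\end{align*}
Here $V_k$ is a relay of level $j-1$ from $(u_{k-1},p_{k-1})$ to $(u_k,p_k)$. All the $V_k$ use the same lower-level variables, each with its own fresh keys.

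Let $Y_j$ collect the variables of levels at most $j$. Define the key-independent potentials $\Omega_0=0$ and $\Omega_j=\Omega_{j-1}+B(s)+\Omega(u_0)+\Omega(u_1)$.

At the top level $j=J$ there are no registers $y,y'$, and we put $W_0=-v(u_0;p_0)$ and $W_{q+1}=0$. The hard function is $H=W+\Omega_J$.

\begin{lemma}\label{lem:relay}
Every relay $W$ of level $j<J$ has the following properties.
\begin{enumerate}
\item[(a)] $-E_j\le W\le0$.
\item[(b)] $\partial_pW\ge0$ in $y$, and $\partial_{p'}W\ge0$ in $y'$.
\item[(c)] Suppose that $\|y-p\|\le2r_{j+1}$ and $\|\nabla_{Y_j}(W+\Omega_j)\|<1$. If $\|y'-p'\|\ge r_{j+1}$, then $\partial_{p'}(W+\Omega(y'))\ge1$.
\end{enumerate}
Moreover, at the top level, $\|\nabla H\|<1$ implies $\|u_q-p_q\|<2r_J$.
\end{lemma}

\begin{proof}
For $j=0$ the three properties follow from \eqref{eq:scales}--\eqref{eq:pull}. Let $j\ge1$. By \eqref{eq:scales} and induction, $-2E\le W_k\le0$. Also $A\le10E(6q+7)$, which gives (a). Only $W_0$ involves $y$ and only $W_{q+1}$ involves $y'$, so (b) follows from \eqref{eq:align}.

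For (c), put $U=W+\Omega_j$ and $g_k=g(u_k;p_k)$. The hypothesis and \eqref{eq:scales} give $|\partial_sU|<r_j\le E$. In each case below, every active term that involves $u_k$ refers to the same key $p_k$. By \eqref{eq:align} and the inductive form of (b), each such term has $\partial_{p_k}\ge0$. These derivatives cannot cancel, and their sum is less than $1$.

\textit{Case 1: $s\le1$.} Here $\lambda_0=\mu_0=1$, and the gate of $W_0$ equals $1$. By \eqref{eq:pull}, $\|u_0-p_0\|<r_j$. Thus $g_0=1$ and $\partial_sU=B'-A'=-10E$, a contradiction.

\textit{Case 2: $s\in[3k+1,3k+3]$ with $0\le k\le q$.} Here $\mu_k=1$, and only $W_k$ or $W_{k+1}$ is active. Hence
\[
|\partial_sU-10E(1-2g_k)|\le4E ,
\]
which forces $g_k\in[1/4,3/4]$. The well then contributes at least $A/r_j\ge1$ to $\partial_{p_k}U$, a contradiction.

\textit{Case 3: $s\in[3k,3k+1]$ with $k\in[q]$.} Here $\lambda_k=1$ and $\mu_{k-1}+\mu_k=1$. If $g_{k-1}>0$, property (c) for $V_k$ forces $g_k=1$. If $g_k>0$, the backward link in $W_k$ and \eqref{eq:pull} force $g_{k-1}=1$. So either $g_{k-1}=g_k=0$ and $\partial_sU=10E$, or $g_{k-1}=g_k=1$ and $\partial_sU=-10E$. Both are contradictions.

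It follows that $s>3q+3$. There $\lambda_{q+1}=\mu_q=1$ and $\partial_sU=10E-A'g_q$, so $g_q>0$. The gate of $W_{q+1}$ therefore equals $1$, and \eqref{eq:pull} gives (c). At the top level the same argument gives $g_q>0$, which is the last claim.
\end{proof}

We order the keys recursively: first $p_0$, then the keys inside $V_1$, then $p_1$, and so on up to $p_q$. Call the resulting list $p^1,\dots,p^\kappa$. Its last element is the last key of the top level. Since $\prod_jq_j\le\kappa\le\prod_j3q_j$, we have
\begin{equation}\label{eq:kappa}
\frac{\bar E}{X_0^{4/3}d^{21}}\le\kappa\le\bar E .
\end{equation}
The key $p^1$ is fixed and public. Put $w=2d+5$. A \emph{table} $\theta$ has a \emph{page} $\theta_{l,a}\in\R^w$ for every $l\in[\kappa]$ and every address $a$ of the level of $p^l$.

\begin{lemma}\label{lem:linear}
There are a function $H_0$ and $\R^w$-valued functions $\psi_{l,a}$, none depending on $p^2,\dots,p^\kappa$, such that
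\begin{equation}\label{eq:linear}
H=H_0+\sum_{l=1}^\kappa\langle\mathbf{s}_l,\psi_{l,p^l}\rangle .
\end{equation}
The vector $\mathbf{s}_l\in[-1,1]^w$ depends only on $p^{l+1}$ and on keys that precede $p^l$. The function $\psi_{l,a}$ vanishes unless the register of $p^l$ is within $3r$ of $a$.

There is $\Gamma_0=Cd^4$ such that, for every table with entries in $[-1,1]$, the function $\Psi_\theta=\sum_{l,a}\langle\theta_{l,a},\psi_{l,a}\rangle$ satisfies
\[
|\Psi_\theta|\le\Gamma_0\bar E,\quad\|\nabla\Psi_\theta\|\le\Gamma_0\sqrt{\bar E},\quad\|\nabla^2\Psi_\theta\|\le\Gamma_0 .
\]
The function $H_0$ obeys the same two derivative bounds, and $H_0(0)-\inf H_0\le\Gamma_0\bar E$.
\end{lemma}

\begin{proof}
Let $H_0$ be $\Omega_J$ plus the top-level term $\lambda_0W_0$. Expand \eqref{eq:relay} recursively. Each remaining term is a well or a link, multiplied by key-independent functions of the clocks. Assign it to the key at the center of its well or gate. Then $p^l$ receives one well, at most one link to $p^{l+1}$, and at most one backward link to an earlier key.

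The pull $v(u;p)$ is linear in the vector $(1,\|p\|^2/\rho^2,p/\rho)$, which has at most $d+2$ entries, all in $[-1,1]$. Let $\mathbf{s}_l$ list the coefficient $1$ of the well and these vectors for the two links, padded with zeros. Let $\psi_{l,a}$ list the corresponding functions, with the center $p^l$ replaced by $a$. This proves \eqref{eq:linear} and the two claims after it.

Consider a component of $\psi_{l,a}$ that comes from a well or link written in a relay of level $j$. It is $E_j$ times a product of at most $J$ windows with values in $[0,1]$ and at most three other bounded factors. The first and second derivatives of every factor are at most $C/r_j$ and $C/r_j^2$. Its value, gradient and Hessian are therefore bounded by $C\bar E$, $CJ\sqrt{\bar E}$ and $CJ^2$.

At any point, at most one relay of each level has a nonzero product of windows in front of it. In that relay at most two wells and two links are active. Each is active for at most one address, because addresses are $7r$ apart. So at most $4Jw$ components are nonzero, and the bounds on $\Psi_\theta$ follow from $J\le d$. The bounds on $H_0$ follow directly from the definitions of $B$, $\Omega$ and $v$.
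\end{proof}

\subsection{Key bounds for private protocols}\label{app:mask}
In the setting of Theorem~\ref{thm:lower}, choose
\begin{gather*}
d=\min\{\lfloor n/9\rfloor,\lfloor\log_2R\rfloor\},\qquad M=R^{21},\\
\Gamma=25\Gamma_0,\qquad\bar E=T/(4\Gamma^2).
\end{gather*}
For $n\ge9$, the left side of \eqref{eq:kappa} is at least
\begin{equation}\label{eq:kappa2}
c\,TR^{-C/n}\log^{-C}R .
\end{equation}
We may assume that $n\ge9$, that $R$ exceeds a large constant, and that $\bar E\ge X_0^{4/3}$. Otherwise \eqref{eq:kappa2} is below $1$ for suitable $c$ and $C$, and there is nothing to prove.

\textit{Records.} Let $\cA$ and $\cB$ be disjoint sets of $\nu=\lceil N/4\rceil$ agents at distance $D$. Given tables $\theta^{\cA},\theta^{\cB}$ with entries in $[-2,2]$, we generate the records independently as follows.

A record in $\cA$ draws $\xi=\theta^{\cA}+\eta\omega$, where $\omega$ has independent entries with density $\frac12e^{-|\omega|}$. It clips the entries of $\xi$ to $[-3,3]$ and takes $\tilde f=H_0+(N/\nu)\Psi_\xi$. A record in $\cB$ does the same with $\theta^{\cB}$ and takes $\tilde f=H_0-(N/\nu)\Psi_\xi$. All other records take $\tilde f=H_0$. The noise level is
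\[
\eta=\big(8\Gamma\sqrt{\bar E}\,\log(100Nm\kappa Mw)\big)^{-1}.
\]
The loss of the record is
\begin{equation}\label{eq:rescale}
f(x)=\frac{4\alpha^2\Gamma}{L}\,\tilde f\Big(\frac{Lx}{2\alpha\Gamma}\Big),
\end{equation}
which ignores the unused coordinates. By Lemma~\ref{lem:linear} and $N/\nu\le4$, every such loss satisfies Assumption~\ref{as:loss}.

Let $P_{\theta^{\cA},\theta^{\cB}}$ be the law of the transcript, averaged over the records and the coins. Given the tables, the agents' inputs are independent. Hence
\begin{equation}\label{eq:rect}
P_{\theta^{\cA},\theta^{\cB}}(\pi)=\mathsf{p}_{\cA}(\pi;\theta^{\cA})\,\mathsf{p}_{\cB}(\pi;\theta^{\cB})\,\mathsf{p}_0(\pi).
\end{equation}
Here $\mathsf{p}_{\cA}$ is the probability that each agent of $\cA$ sends its messages in $\pi$ when it is fed its incoming messages in $\pi$. The other two factors are defined likewise. The same formula holds for any part of the transcript that contains, with each message, all messages that its sender received earlier. The noise has full support, so the zeros of the factors do not depend on the tables.

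\textit{Masks.} Draw $p^2,\dots,p^\kappa$ independently and uniformly. Then draw a table $\theta$ with independent pages. The page $\theta_{l,p^l}$ is uniform on $[-1,1]^w$, and all other pages are uniform on $[-2,2]^w$.

Start from $\theta^{\cA}=\theta^{\cB}=\theta$. To \emph{plant} an odd index $l$, add $\mathbf{s}_l$ to $\theta^{\cA}_{l,p^l}$. To plant an even index $l$, subtract $\mathbf{s}_l$ from $\theta^{\cB}_{l,p^l}$. The group whose table changes is the \emph{owner} of $l$. For $I\subseteq[\kappa]$, let $P_I$ be the law of the transcript when the indices in $I$ are planted, conditionally on the keys and on $\theta$.

The next lemma says that a planted page goes unnoticed if nothing points to it.

\begin{lemma}\label{lem:needle}
For $2\le l\le\kappa$, and with the expectation taken over the keys and $\theta$,
\[
\E\,\TV\big(P_{[l-2]\cup\{l\}},P_{[l-2]}\big)\le R^{-3.1}.
\]
\end{lemma}

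\begin{proof}
\textit{Step (i): privacy bounds the total sensitivity.} Fix any two tables. Let $o$ range over the $Z=Mw$ entries of the pages with first index $l$. Let $\partial_oP$ be the derivative of the transcript law when entry $o$ is increased in both tables. Differentiating the Laplace densities gives
\[
\sum_o\|\partial_oP\|_1=\frac1\eta\sum_{(i,h)}\E\,S_{i,h},
\]
where $(i,h)$ ranges over the records in $\cA\cup\cB$ and
\[
S_{i,h}=\sum_o\sgn\big(\partial_oP(\pi)\big)\sgn(\omega_{i,h,o}).
\]
Suppose that $\pi$ were generated with record $(i,h)$ redrawn independently. Then $\pi$ would be independent of $\omega_{i,h}$, and Hoeffding's inequality would bound $\Pr[S_{i,h}>t]$ by $e^{-t^2/(2Z)}$. The two inputs are adjacent, so privacy gives
\[
\Pr[S_{i,h}>t]\le e^{\epsilon-t^2/(2Z)}+\delta .
\]
Take $t=\sqrt{2Z(\epsilon+\log Z)}$. Since $S_{i,h}\le Z$, we obtain
\begin{equation}\label{eq:sens}
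\sum_o\|\partial_oP\|_1\le\frac{Nm}{\eta}\,(t+1+Z\delta).
\end{equation}

\textit{Step (ii): shifting both tables.} Plant $[l-2]$. Condition on all keys except $p^l$ and on all pages whose first index is not $l$. By Lemma~\ref{lem:linear}, this fixes $\mathbf{s}_1,\dots,\mathbf{s}_{l-2}$ and $\mathbf{s}_l$, and $p^l$ remains uniform. Let $\mathbf{s}=\pm\mathbf{s}_l$ be the shift that plants $l$. Write $P^{00}$ for the current law. Write $P^{10}$, $P^{01}$ and $P^{11}$ for the laws when page $(l,p^l)$ is shifted by $\mathbf{s}$ in the owner's table, in the other table, and in both tables.

Shift this page by $\upsilon\mathbf{s}$ in both tables, with $\upsilon\in[0,1]$. Given $p^l$, the pages with first index $l$ then have density at most $2^w$ with respect to the uniform law on $[-2,2]^Z$. That law does not depend on $p^l$. Averaging over $p^l$, integrating over $\upsilon$ and using \eqref{eq:sens}, we get
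\[
\E\,\TV(P^{00},P^{11})\le\frac{2^wNm}{M\eta}(t+1+Z\delta).
\]
Now $2^w\le32R^2$, $Nm\le R$ and $1/\eta\le\sqrt R\log^CR$. Also $(t+1+Z\delta)/M\le R^{-10}\log^CR$. The right side is therefore at most $R^{-6.5}\log^CR$.

\textit{Step (iii): shifting one table.} We use the argument of \cite{baryossef}. Let $\BC(P,P')=\sum_\pi\sqrt{P(\pi)P'(\pi)}$. By \eqref{eq:rect} and the arithmetic-geometric mean inequality,
\[
\BC(P^{00},P^{10})+\BC(P^{01},P^{11})\ge2\BC(P^{00},P^{11}).
\]
Combining this with $\BC\le1$ and $1-\BC\le\TV\le\sqrt{2(1-\BC)}$ gives
\[
\TV(P^{00},P^{10})\le2\sqrt{\TV(P^{00},P^{11})}.
\]
Jensen's inequality and Step (ii) finish the proof, since $R$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:main}
We run the protocol with all indices planted and assume that $S:=\lceil K/D\rceil\le\kappa-3$. We derive a contradiction. Then \eqref{eq:lower} follows from \eqref{eq:kappa} and \eqref{eq:kappa2}.

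\textit{Step (i): an accurate output reveals $p^\kappa$.} The table $\theta^{\cA}-\theta^{\cB}$ equals $\mathbf{s}_l$ on page $(l,p^l)$ and vanishes elsewhere. With probability at least $0.99$, every noise entry satisfies $|\eta\omega|\le1/(8\Gamma\sqrt{\bar E})$. In that case nothing is clipped. By Lemma~\ref{lem:linear}, the gradient of the average of the $\tilde f$ is then within $1/4$ of $\nabla H$ everywhere.

By \eqref{eq:rescale}, $\|\nabla F(\hat x)\|\le\alpha$ implies $\|\nabla H\|\le3/4$ at the rescaled point. Lemma~\ref{lem:relay} shows that this point determines $p^\kappa$. So a fixed function of the transcript equals $p^\kappa$ with probability at least $0.65$.

\textit{Step (ii): the two groups speak in turns.} For an agent $i$, let $\varphi(i)=\min\{\operatorname{dist}(i,\cA),D\}$. For $z=-1,\dots,S$, let $\pi_z$ consist of the messages that each agent $i$ sends up to round
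\[
\begin{cases}zD+D-\varphi(i), & z\text{ even},\\ zD+\varphi(i), & z\text{ odd}.\end{cases}
\]
These deadlines differ by at most one between neighbors, so \eqref{eq:rect} applies to $\pi_z$. They are nondecreasing in $z$. The part $\pi_{-1}$ is empty, and $\pi_S$ is the whole transcript. From $\pi_{z-1}$ to $\pi_z$, group $\cB$ sends nothing new if $z$ is even, and group $\cA$ sends nothing new if $z$ is odd.

\textit{Step (iii): one key per turn.} Define
\[
\Lambda_l(z)=P_{[l]}(\pi_z)/P_{[l-1]}(\pi_z).
\]
By \eqref{eq:rect}, this ratio involves only the factor of the owner of $l$. So it changes only in that owner's turns. Call $l$ \emph{exposed} at $z$ if $\Lambda_l(z)>1+1/\kappa$. Let $\ell(z)$ be the largest exposed index, or $0$ if there is none. Note that $\ell(-1)=0$.

Suppose that $l:=\ell(z)\ge\ell(z-1)+2$. Then $l$ has just become exposed, so turn $z$ belongs to its owner. The index $l-1$ was not exposed at $z-1$ and has the other owner, so it is not exposed at $z$. Thus the following event $\mathcal{E}_{l,z}$ occurs: at $z$, the index $l$ is exposed, while $l-1$ and all indices above $l$ are not.

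Put $Q_l=P_{[l-2]\cup\{l\}}$. Since $l$ and $l-1$ have different owners, \eqref{eq:rect} gives $Q_l(\pi_z)=\Lambda_l(z)P_{[l-2]}(\pi_z)$. On $\mathcal{E}_{l,z}$ we therefore have
\[
P_{[\kappa]}(\pi_z)=Q_l(\pi_z)\,\Lambda_{l-1}(z)\prod_{l'>l}\Lambda_{l'}(z)\le e\,Q_l(\pi_z).
\]
On the same event $Q_l(\pi_z)>(1+1/\kappa)P_{[l-2]}(\pi_z)$. Hence
\[
P_{[\kappa]}(\mathcal{E}_{l,z})\le e\,Q_l(\mathcal{E}_{l,z})\le e(\kappa+1)\TV(Q_l,P_{[l-2]}).
\]
There are at most $\kappa^2$ pairs $(l,z)$, and $\kappa\le R$. By Lemma~\ref{lem:needle}, some $\mathcal{E}_{l,z}$ occurs with probability at most $2eR^{-0.1}$.

\textit{Step (iv): the last key stays hidden.} If no $\mathcal{E}_{l,z}$ occurs, then $\ell(S)\le S+1\le\kappa-2$. In this case $P_{[\kappa]}(\pi)\le e\,P_{[\kappa-2]}(\pi)$.

When only $[\kappa-2]$ is planted, the tables depend on $p^\kappa$ only through the law of the pages with first index $\kappa$. That law has density at most $2^w$ with respect to a law that does not involve $p^\kappa$. So any function of the transcript then equals $p^\kappa$ with probability at most $2^w/M$.

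With all indices planted, the probability is thus at most $2eR^{-0.1}+e\,2^w/M$. For large $R$ this is less than $0.65$, which contradicts Step (i). \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:oracle}}\label{app:oracle}
Use the parameters of Appendix~\ref{app:mask} with the present value of $R$. Take the function $H$ with uniformly random keys $p^2,\dots,p^\kappa$, rescaled as in \eqref{eq:rescale}. Let $H^{(l)}$ keep only the first $l$ terms of the sum in \eqref{eq:linear}. It depends only on $p^1,\dots,p^{l+1}$.

Suppose that $K\le\kappa-2$, and simulate the algorithm by answering batch $l$ with $H^{(l)}$. The queries of batch $l$ are then independent of every key $p^{l'}$ with $l'>l$. The functions $H$ and $H^{(l)}$ agree near a query unless one of its registers is within $3r$ of such a key. This has probability at most $\kappa/M$ per query. So the simulation agrees with the true run except with probability $Q\kappa/M$.

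The simulated output is independent of $p^\kappa$. By Lemma~\ref{lem:relay}, the algorithm succeeds with probability at most $(Q\kappa+1)/M<2/3$. Hence $K\ge\kappa-1$, and \eqref{eq:kappa2} gives the first claim. For the second, either $Q>T$, or $R=\lceil T\rceil$ and we use $K\le Q$ after discarding empty batches. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{dwork} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{ren} X. Ren, Y. Ma, N. Bastianello, K. H. Johansson, T. Parisini, and A. A. Malikopoulos, ``Communication-efficient distributed learning with differential privacy,'' arXiv:2604.02558, 2026.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{sunhong} H. Sun and M. Hong, ``Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms,'' \emph{IEEE Trans. Signal Process.}, 2019.
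\bibitem{ludesa} Y. Lu and C. De Sa, ``Optimal complexity in decentralized training,'' in \emph{Proc. ICML}, 2021.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{gao} C. Gao, A. Lowy, X. Zhou, and S. J. Wright, ``Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses,'' arXiv:2407.09690, 2024.
\bibitem{salgia} S. Salgia, N. Pavlovic, Y. Chi, and Q. Zhao, ``Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization,'' arXiv:2501.03222, 2025.
\bibitem{menart} M. Menart and A. Nikolov, ``On the gradient complexity of private optimization with private oracles,'' arXiv:2511.13999, 2025.
\bibitem{dagan} Y. Dagan and V. Feldman, ``Interaction is necessary for distributed learning with privacy or communication constraints,'' in \emph{Proc. STOC}, 2020.
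\bibitem{joseph} M. Joseph, J. Mao, S. Neel, and A. Roth, ``The role of interactivity in local differential privacy,'' in \emph{Proc. FOCS}, 2019.
\bibitem{vavasis} S. A. Vavasis, ``Black-box complexity of local minimization,'' \emph{SIAM J. Optim.}, 1993.
\bibitem{bubeck} S. Bubeck and D. Mikulincer, ``How to trap a gradient flow,'' in \emph{Proc. COLT}, 2020.
\bibitem{chewi} S. Chewi, S. Bubeck, and A. Salim, ``On the complexity of finding stationary points of smooth functions in one dimension,'' in \emph{Proc. ALT}, 2023.
\bibitem{hollender} A. Hollender and M. Zampetakis, ``The computational complexity of finding stationary points in non-convex optimization,'' in \emph{Proc. COLT}, 2023.
\bibitem{zhou} H. Zhou, A. Han, A. Takeda, and M. Sugiyama, ``The adaptive complexity of finding a stationary point,'' in \emph{Proc. COLT}, 2025.
\bibitem{xia} Y. Xia and X.-T. Yuan, ``On global joint lower bounds in zeroth-order nonconvex optimization,'' arXiv:2610.19652, 2026.
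\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, and E. Ullah, ``Faster rates of convergence to stationary points in differentially private optimization,'' in \emph{Proc. ICML}, 2023.
\bibitem{lowy} A. Lowy, A. Ghafelebashi, and M. Razaviyayn, ``Private non-convex federated learning without a trusted server,'' in \emph{Proc. AISTATS}, 2023.
\bibitem{mironov} I. Mironov, ``R\'enyi differential privacy,'' in \emph{Proc. IEEE CSF}, 2017.
\bibitem{fang} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{hirsch} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, ``Exponential lower bounds for finding Brouwer fixed points,'' \emph{J. Complexity}, 1989.
\bibitem{hubacek} P. Hub\'a\v{c}ek and E. Yogev, ``Hardness of continuous local search: Query complexity and cryptographic lower bounds,'' in \emph{Proc. SODA}, 2017.
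\bibitem{bennett} C. H. Bennett, ``Time/space trade-offs for reversible computation,'' \emph{SIAM J. Comput.}, 1989.
\bibitem{nisan} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, 1993.
\bibitem{baryossef} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{steinke} T. Steinke and J. Ullman, ``Tight lower bounds for differentially private selection,'' in \emph{Proc. FOCS}, 2017.
\end{thebibliography}
\end{document}
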